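\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\Leb}{\mathcal L}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{{}^{t}}
\newcommand{\wh}{\widehat}

\title{A logarithmic lower bound for the total variation gain of an exact
control applied to a linear mechanical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Destuynder and Liberge proposed to add the total variation to the $H^1$ cost
of an exact control, and observed on three examples that the control then
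varies less. We study how far this observation can be turned into a guarantee.
Call \emph{gain} the supremum, over all data and all weights of the new term,
of the factor by which the total variation is divided. Fix the control time
and the quadratic part of the cost. We prove that every controllable linear
system with $N$ degrees of freedom and $p$ actuators has a gain at least of
order $\log N/\sqrt p$, and at least of order $\sqrt{\log N/\log 2p}$. Nothing
is assumed on the damping, the stability or the separation of the frequencies.
An example shows that the first order is the best possible for $p\le\log_2N$,
whatever method is used to select the exact control. The main step extends the
theorem of Konyagin and McGehee--Pigno--Smith (Littlewood's conjecture) to
arbitrary complex exponents. In the scalar case it says that, on a bounded
interval, the orthogonal projection onto an $m$-dimensional space stable under
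differentiation has norm at least $c\log m$ in $L^1$.
\end{abstract}

\section{Introduction}

An actuator wears when it moves, and the distance it travels is the total
variation of the control. For this reason P.~Destuynder and E.~Liberge
\cite{DL} select, among the controls which bring a linear mechanical system to
rest, the one which minimizes a quadratic cost plus $2\gamma$ times the total
variation. They obtain it as a limit of penalized controls. Their computations
on three systems with two degrees of freedom show a clear benefit when $\gamma$
increases. In the limit $\gamma\to\infty$ one meets a moment problem of the
kind studied by L.~W.~Neustadt \cite{Neu}.

These computations leave two questions open. Does the benefit exist for every
system? If so, how large a benefit can be promised? We measure it by the gain
$G$ of Definition~\ref{def:gain}. For a fixed control time and a fixed
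quadratic cost, we obtain two results.
\begin{enumerate}
\item Every controllable system with $N$ degrees of freedom and $p$ actuators
satisfies
\[
G\ \ge\ c\,\max\Big(\frac{\log N}{\sqrt p},\ \sqrt{\frac{\log N}{\log 2p}}\Big).
\]
\item For $p\le\log_2N$ there is a system for which no exact control, for any
data, divides the total variation of the quadratic control by more than
$C\log N/\sqrt p$.
\end{enumerate}

The gain is comparable to the $L^1$ norm of an orthogonal projection onto a
space of exponential sums. For one actuator, no damping and frequencies which
are integer multiples of $2\pi/T$, the first result is therefore Littlewood's
conjecture, proved by S.~V.~Konyagin \cite{Kon} and by O.~C.~McGehee, L.~Pigno
and B.~Smith \cite{MPS}. The inequality of \cite{MPS} was extended to separated
real frequencies by F.~L.~Nazarov \cite{Naz} and, with explicit constants, by
P.~Jaming, K.~Kellay and C.~Saba \cite{JKS}. A recent account of the method is
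given by T.~F.~Bloom and B.~Green \cite{BG}. For polynomials, the norm of the
projection is the Lebesgue constant of Legendre series, which goes back to
T.~H.~Gronwall \cite{Gro}.

These results do not cover the models of \cite{DL}. There the exponents are
complex, with real parts of either sign, and they may be close to each other or
multiple. The projection is no longer a convolution, and each mode lives on its
own time scale near one end of the interval. We keep the test function of
\cite{MPS}. The new point is a substitute, valid on all time scales at once, for
the fact that the nonzero Fourier coefficients of an idempotent are not small.

Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} is devoted
to the lower bound and Section~\ref{sec:ex} to the example. From now on $c$ and
$C$ are positive \emph{absolute} constants, and $a\lesssim b$ means $a\le Cb$.

\section{The mechanical model and its gain}\label{sec:model}

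We keep the setting of \cite{DL}. The state $X(t)\in\R^N$ solves on $]0,T[$
\begin{equation}\label{eq:sys}
\mathcal M\ddot X+\mathcal C\dot X+\mathcal KX=\mathcal F+\mathcal Bu,
\qquad X(0)=X_0,\quad \dot X(0)=X_1 .
\end{equation}
The matrix $\mathcal M$ is symmetric positive definite, $\mathcal C$ and
$\mathcal K$ are arbitrary real matrices, $\mathcal B$ is $N\times p$, and
$\mathcal F$ is square integrable. We call $d=(X_0,X_1,\mathcal F)$ the data. The
set $\mathcal U(d)$ of exact controls consists of the $u\in[H^1_0(]0,T[)]^p$
for which $X(T)=\dot X(T)=0$.

The adjoint states are the solutions of
$\mathcal M\ddot Q-\tp\mathcal C\dot Q+\tp\mathcal KQ=0$. We always assume that
the system is controllable, that is, $\tp\mathcal BQ\equiv0$ only for
$Q\equiv0$. An integration by parts shows that $u\in\mathcal U(d)$ if and only
if, for every adjoint state,
\begin{equation}\label{eq:mom}
\int_0^T(u,\tp\mathcal BQ)=(\mathcal MX_0,\dot Q(0))
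-(\mathcal MX_1+\mathcal CX_0,Q(0))-\int_0^T(\mathcal F,Q).
\end{equation}
Hence $\mathcal U(d)$ is a nonempty closed affine space. Solving \eqref{eq:sys}
backwards shows that each $v\in[H^1_0(]0,T[)]^p$ belongs to $\mathcal U(d)$ for
some data with $\mathcal F=0$.

Fix $\alpha\ge0$ and $\beta>0$, and set
\[
\TV(u)=\int_0^T|\dot u|,\qquad \vartheta=1+\frac{\alpha T^2}{4\beta},
\]
where $|\cdot|$ is the Euclidean norm. For $\gamma\ge0$ let $u_\gamma$ be the
unique minimizer on $\mathcal U(d)$ of
\[
\int_0^T\big(\alpha|u|^2+\beta|\dot u|^2\big)+2\gamma\TV(u).
\]
For $\gamma>0$ this is the exact control of \cite{DL}, and $u_0$ is the
classical quadratic control.

\begin{definition}\label{def:gain}
The gain $G$ of the system is the supremum of $\TV(u_0)/\TV(u_\gamma)$ over all
$\gamma\ge0$ and all data for which $u_0\ne0$.\hfill$\Box$
\end{definition}

Comparing the cost of $u_\gamma$ with that of a fixed $v\in\mathcal U(d)$ gives
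$\TV(u_\gamma)\le\TV(v)+O(1/\gamma)$. Therefore
\begin{equation}\label{eq:gain}
\lim_{\gamma\to\infty}\TV(u_\gamma)=\inf_{\mathcal U(d)}\TV,
\qquad
G=\sup_{d:\,u_0\neq0}\ \sup_{v\in\mathcal U(d)}\frac{\TV(u_0)}{\TV(v)} .
\end{equation}
So a lower bound on $G$ is achieved by the method of \cite{DL}, while an upper
bound on $G$ limits every method.

\section{The lower bound}\label{sec:lower}

We first express the gain through a projection. Then we analyse this projection
in time and frequency. Finally we construct a test function.

\subsection{From the gain to a Lebesgue constant}

Let $V\ne\{0\}$ be a finite-dimensional space of smooth vector-valued functions
on $[0,T]$, and let $P$ be the orthogonal projection of $L^2$ onto $V$. Its
kernel $K(t,s)$ is continuous, and its Lebesgue constant is
\begin{equation}\label{eq:leb}
\Leb(V)=\sup_{h\ne0}\frac{\|Ph\|_{L^1}}{\|h\|_{L^1}}
=\max_{s\in[0,T],\ |e|=1}\int_0^T|K(t,s)e|\,dt\ \ge\ 1 .
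\end{equation}
It is unchanged by a dilation of time. Complexifying a real space multiplies it
by at most $2$.

\begin{theorem}\label{th:red}
Let $V$ be the space of the functions $f$ such that $\dot f=\tp\mathcal BQ$ for
some adjoint state $Q$. Then $V$ has dimension $2N+p$, it is stable under
differentiation, and
\[
\frac{\Leb(V)}{3\vartheta}\le G\le\vartheta\,\Leb(V).
\]
\end{theorem}

\begin{proof}
The dimension follows from controllability. The stability holds because $\dot Q$
is an adjoint state whenever $Q$ is.

Denote by $\tilde u$ and $\tilde G$ the control $u_0$ and the gain obtained with
$\alpha=0$. Let $v\in\mathcal U(d)$. Since $V$ contains the constants,
\eqref{eq:mom} shows that an $H^1$ function $u$ with $u(0)=0$ belongs to
$\mathcal U(d)$ exactly when $\dot u-\dot v\perp V$. Hence
$\dot{\tilde u}=P\dot v$. By \eqref{eq:gain}, $\tilde G$ is the $L^1$ norm of $P$
on the functions of mean zero. Removing the mean from an arbitrary function gives
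\[
\tilde G\le\Leb(V)\le1+2\tilde G\le3\tilde G .
\]
Now put $z=u_0-\tilde u$. The optimality conditions give
$\langle\dot{\tilde u},\dot z\rangle=0$ and
$\beta\langle\dot u_0,\dot z\rangle+\alpha\langle u_0,z\rangle=0$, with the scalar
product of $L^2$. Thus
\[
\frac\beta T\TV(z)^2\le\beta\|\dot z\|_{L^2}^2
=-\alpha\langle u_0,z\rangle\le-\alpha\langle\tilde u,z\rangle .
\]
A function of $H_0^1$ is bounded by half its total variation. Therefore
$\TV(z)\le(\vartheta-1)\TV(u)$ for both $u=u_0$ and $u=\tilde u$, and
$\tilde G/\vartheta\le G\le\vartheta\tilde G$.
\end{proof}

The lower bound on the gain will follow from the next statement, in which the
mechanical system no longer appears.

\begin{theorem}\label{th:leb}
Let $V\subset C^\infty([0,T];\C^p)$ have finite dimension $m\ge1$ and be stable
under differentiation. Then
\[
\Leb(V)\ge c\,\max\Big(\frac{\log m}{\sqrt p},\ \sqrt{\frac{\log m}{\log 2p}}\Big).
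\]
\end{theorem}

\begin{remark}
The orthogonality of the projection matters. For sufficiently lacunary real
exponents, the span of $m$ exponentials with the uniform norm is isomorphic to
$\ell^m_\infty$ uniformly in $m$ (V.~I.~Gurarii and V.~I.~Matsaev \cite{GM}). It
is then the range of a projection of $C([0,T])$ of bounded norm. So
Theorem~\ref{th:leb} cannot come from an argument which applies to all
projections.\hfill$\Box$
\end{remark}

The proof occupies Subsections~\ref{sub:tf} and~\ref{sub:mps}, where $T=1$ and
$\Leb=\Leb(V)$.

\subsection{Time--frequency analysis of the projection}\label{sub:tf}

\subsubsection{Notations}

For a matrix or an operator of finite rank, $|A|_q$ is the $\ell^q$ norm of the
singular values. Thus $|A|=|A|_2$ is the Hilbert--Schmidt norm and $|A|_\infty$
is the operator norm. We use the H\"older inequalities $|A^*B|_1\le|A|\,|B|$ and
$|A^*B|\le|A|_4|B|_4$. Functions on $[0,1]$ are extended by zero, and
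$\hat g(\xi)=\int g(t)e^{-i\xi t}dt$. The projections $P$ and $\Pi=I-P$ act on
matrix functions column by column.

Let $Y(t)$ be a $p\times m$ matrix whose columns form an orthonormal basis of
$V$. Then $K(t,s)=Y(t)Y(s)^*$, and we write $K_s=K(\cdot,s)$. For a real function
$r$ and $e\in\C^p$, the coordinates of $P(re^{i\xi t}e)$ in this basis are
$\wh{rY}(\xi)^*e$. In particular
\begin{equation}\label{eq:op}
|\wh{rY}(\xi)|_\infty\le\|r\|_{L^2}.
\end{equation}

Fix a real $\chi\in C_c^\infty(]{-1},1[)$ with $\sum_{n\in\Z}\chi(\cdot-n)^2=1$,
and set
\[
\chi_n(t)=\chi\Big(\log_2\frac t{1-t}-n\Big),\qquad
I_n=\Big\{t:\Big|\log_2\frac t{1-t}-n\Big|<1\Big\},\qquad \ell_n=2^{-|n|}.
\]
Then $\sum\chi_n^2=1$ on $]0,1[$, and each point lies in at most two intervals
$I_n$. The length of $I_n$ is comparable to $\ell_n$. The distance from a point
of $I_n$ to $\{0,1\}$ lies between $c\ell_n$ and $2\ell_n$. Moreover
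$|\chi_n^{(j)}|\lesssim\ell_n^{-j}$ for $j\le4$.

For a bounded matrix function $g$ on $[0,1]$ and $(n,\xi)\in\Z\times\R$, put
\[
F_g(n,\xi)=|\wh{\chi_ng}(\xi)|^2,\qquad
\sigma(n,\xi)=\ell_n^{-1}F_Y(n,\xi),\qquad
\rho(\xi)=\hat Y(\xi)\hat Y(\xi)^* .
\]
The function $\sigma$ is the density of $V$ at the times $I_n$ and the frequency
$\xi$. Indeed, by Plancherel's formula,
\begin{equation}\label{eq:mass}
\sum_n\ell_n\int\sigma(n,\xi)\,d\xi=2\pi m .
\end{equation}

\subsubsection{An averaging operator}

Let $\kappa_\lambda(\xi)=\lambda/(1+\lambda^2\xi^2)$ and
$\lambda_{nk}=\min(\ell_n,\ell_k)$. For $F\ge0$ on $\Z\times\R$ define
\[
\A F(n,\xi)=\sum_{k\in\Z}\Big(\frac{\lambda_{nk}}{\ell_n}\Big)^{5/4}
\big(F(k,\cdot)*\kappa_{\lambda_{nk}}\big)(\xi).
\]
To count what lies to the left of a frequency $\zeta\in\R\cup\{+\infty\}$ we use
\[
w_\lambda(\xi)=\big(1+\lambda(\xi-\zeta)_+\big)^{-1/2},\qquad
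\mu_\zeta(F)=\sum_n\ell_n\int F(n,\xi)\,w_{\ell_n}(\xi)\,d\xi .
\]
Finally, $\|R\|_{(n)}^2=\sum_{j=0}^2\ell_n^{2j-1}\int_0^1|R^{(j)}|^2$ is the
squared $H^2$ norm at the scale $\ell_n$.

\begin{theorem}\label{th:av}
The following estimates hold for all $\zeta$, $n$ and $\xi$.
\begin{enumerate}
\item[(a)] $\mu_\zeta(\A F)\lesssim\mu_\zeta(F)$.
\item[(b)] If $R\in H^2_0(]0,1[)$ is a matrix function with as many rows as $g$,
and $r\in H^2_0(]0,1[)$ is scalar, then
\[
|\wh{R^*g}(\xi)|_1^2\lesssim\|R\|_{(n)}^2\,\A F_g(n,\xi),\qquad
|\wh{rg}(\xi)|^2\lesssim\|r\|_{(n)}^2\,\A F_g(n,\xi).
\]
In the second estimate one may replace $F_g(k,\cdot)$ by $0$ whenever
$\chi_kr=0$.
\item[(c)] If $r\in C^1([0,1])$ is real, satisfies $|r|+\ell_n|r'|\le1$, and
vanishes at distance more than $2\ell_n$ from $\{0,1\}$, then
$\ell_n^{-3/2}|\wh{rY}(\xi)|_3^3\lesssim\A\sigma(n,\xi)$.
\end{enumerate}
\end{theorem}

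\begin{proof}
We write $\lambda=\lambda_{nk}$.

(a) From $w_\lambda(\xi)\le w_\lambda(\eta)(1+\lambda|\xi-\eta|)^{1/2}$ we get
\begin{equation}\label{eq:w}
w_\lambda*\kappa_\lambda\lesssim w_\lambda .
\end{equation}
Also $w_{\ell_n}\le w_\lambda\le(\ell_k/\lambda)^{1/2}w_{\ell_k}$. It remains to
observe that, for each $k$,
\[
\sum_n\ell_n\Big(\frac\lambda{\ell_n}\Big)^{5/4}\Big(\frac{\ell_k}\lambda\Big)^{1/2}
=\sum_{\ell_n\le\ell_k}(\ell_n\ell_k)^{1/2}
+\sum_{\ell_n>\ell_k}\ell_k\Big(\frac{\ell_k}{\ell_n}\Big)^{1/4}\lesssim\ell_k .
\]

(b) Put $\nu_k(R)^2=\lambda^{-1}\int_{I_k}(|R|^2+\lambda^2|R'|^2)$. Since
$\sum\chi_k^2=1$ and $\lambda\le\ell_k$, Plancherel's formula gives, for any
$R\in H^1(]0,1[)$,
\begin{equation}\label{eq:planch}
\wh{R^*g}(\xi)=\frac1{2\pi}\sum_k\int\wh{\chi_kR}(\eta-\xi)^*\,\wh{\chi_kg}(\eta)\,d\eta,
\qquad
\int\frac{|\wh{\chi_kR}|^2}{\kappa_\lambda}\lesssim\nu_k(R)^2 .
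\end{equation}
Applying the Cauchy--Schwarz inequality in $\eta$ and then in $k$, we obtain
\[
|\wh{R^*g}(\xi)|_1^2\lesssim\A F_g(n,\xi)\sum_k(\ell_n/\lambda)^{5/4}\nu_k(R)^2 .
\]
The terms with $\ell_k\ge\ell_n$ add up to at most $2\|R\|_{(n)}^2$. If
$\ell_k<\ell_n$, we use that $R$ and $R'$ vanish at both ends. This gives
$|R|+\ell_k|R'|\lesssim\ell_k^{3/2}\|R''\|_{L^2}$ on $I_k$, hence
$\nu_k(R)^2\lesssim(\ell_k/\ell_n)^3\|R\|_{(n)}^2$. The first estimate follows.
For the second, apply the first to $\bar r$ and to each entry of $g$, and add.
The indices $k$ with $\chi_kr=0$ do not appear in \eqref{eq:planch}.

(c) Here $\nu_k(r)\lesssim1$, and $\nu_k(r)=0$ unless $\ell_k\lesssim\ell_n$. By
\eqref{eq:op},
\[
|\wh{\chi_kY}|_3^3\le|\wh{\chi_kY}|_\infty|\wh{\chi_kY}|^2
\lesssim\ell_k^{3/2}\sigma(k,\cdot).
\]
Take the norm $|\cdot|_3$ in \eqref{eq:planch}, written for the scalar $r$ and
$g=Y$. The inequalities of Cauchy--Schwarz and Jensen give
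\[
\ell_n^{-1/2}|\wh{rY}(\xi)|_3\lesssim
\sum_{\ell_k\lesssim\ell_n}(\ell_k/\ell_n)^{1/2}
\big(\sigma(k,\cdot)*\kappa_\lambda\big)(\xi)^{1/3}.
\]
We conclude by H\"older's inequality, writing $\frac12=\frac1{12}+\frac5{12}$.
\end{proof}

\subsubsection{A Green formula}

For smooth $\phi,\psi:[0,1]\to\C^p$ set
\[
[\phi,\psi]=(\phi(1),\psi(1))-(\phi(0),\psi(0))
=\langle\phi',\psi\rangle+\langle\phi,\psi'\rangle .
\]
Since $(P\phi)'\in V$, we have
$\langle(\Pi\phi)',\Pi\psi\rangle=\langle\phi',\Pi\psi\rangle
=\langle\phi',\psi\rangle-\langle P(\phi'),P\psi\rangle$.
Adding the symmetric relation yields
\begin{equation}\label{eq:green}
[\Pi\phi,\Pi\psi]=[\phi,\psi]-\langle P(\phi'),P\psi\rangle-\langle P\phi,P(\psi')\rangle .
\end{equation}
This is an identity of the classical displacement type (see T.~Kailath and
A.~H.~Sayed \cite{KS}). Moreover
\begin{equation}\label{eq:comm}
\Pi\phi(0)=\Pi\phi(1)=0\quad\Longrightarrow\quad(\Pi\phi)'=\Pi(\phi').
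\end{equation}
Indeed $(\Pi\phi)'-\phi'\in V$, and $(\Pi\phi)'\perp V$ by an integration by parts.

The space $e^{-i\xi t}V$ is also stable under differentiation. Passing to it only
translates $\sigma$, $\rho$, $F_{K_0}$ and $F_{K_1}$ in frequency. We may
therefore take $\xi=0$ in the next two proofs.

\subsubsection{Smallness of the coefficients where the density is small}

The next result is the main technical point. It plays, locally in frequency, the
role of the Nikolskii inequalities for exponential sums (see T.~Erd\'elyi
\cite{Erd}).

\begin{theorem}\label{th:key}
If the columns of $g$ belong to $V$, then for all $n$ and $\xi$
\begin{equation}\label{eq:key1}
|\wh{\chi_ng}(\xi)|_1^2\lesssim\A\sigma(n,\xi)\,\A F_g(n,\xi).
\end{equation}
Furthermore, for $|n|\le2$,
\begin{equation}\label{eq:key2}
\sigma(n,\xi)\lesssim\big(|\rho|^2*\kappa_1\big)(\xi).
\end{equation}
\end{theorem}

\begin{proof}
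Let $\xi=0$ and $\ell=\ell_n$. The idea is to approximate $\chi_n$ by a function
which is orthogonal to $V$ and vanishes to second order at both ends.

\emph{Step 1: construction.} Put $\varphi_0=\chi_n$. By dilating fixed real
functions of $C_c^\infty(]{-\frac12},\frac12[)$ by the factor $\ell$ and centering
them at $0$ or $1$, choose $\varphi_1,\dots,\varphi_4$ such that the vectors
\[
\big(\varphi_i(0),\ \varphi_i(1),\ \ell\varphi_i'(0),\ \ell\varphi_i'(1)\big),
\qquad1\le i\le4,
\]
form the canonical basis of $\R^4$. Consider $\phi=\sum_{i=0}^4\varphi_ic_i$ on
$[0,1]$, with $c_i\in\C^p$. Requiring that $\Pi\phi$ and $\Pi(\phi')$ vanish at $0$
and $1$ imposes $4p$ linear conditions on $5p$ unknowns. We can thus choose $p$
orthonormal solutions. In other words, there are $p\times p$ matrices
$E_0,\dots,E_4$ with $\sum E_i^*E_i=I$ such that the columns of
$\Phi=\sum\varphi_iE_i$ satisfy these conditions.

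By \eqref{eq:comm}, $(\Pi\Phi)^{(j)}=\Pi(\Phi^{(j)})$ for $j\le2$. Hence
$R=\chi_nE_0-\Pi\Phi$ belongs to $H_0^2$, and
\[
R^{(j)}=P(\varphi_0^{(j)}E_0)-\sum_{i=1}^4\Pi(\varphi_i^{(j)}E_i),\qquad j=0,1,2 .
\]
For $0\le i\le4$ and $0\le j\le2$, let
$A_{ij}=\ell^{j-1/2}\int_0^1\varphi_i^{(j)}Y^*$. This is the matrix of the map
$e\mapsto\ell^{j-1/2}P(\varphi_i^{(j)}e)$, and $|A_{ij}|_\infty\lesssim1$ by
\eqref{eq:op}. For every $e\in\C^p$ we get
\begin{equation}\label{eq:R}
\|Re\|_{(n)}^2\lesssim\sum_{j=0}^2|A_{0j}E_0e|^2+\sum_{i=1}^4|E_ie|^2 .
\end{equation}

\emph{Step 2: size of the corrections.} Let $j\in\{0,1\}$ and $h\in\{1,2\}$. Apply
\eqref{eq:green} with $\phi=\ell^j\Phi^{(j)}e$ and $\psi=\varphi_he'$, where
$e,e'\in\C^p$ are arbitrary. The left-hand side is zero, and we obtain
\[
(-1)^hE_{h+2j}=\sum_{i=0}^4\big(A_{h0}^*A_{i,j+1}+A_{h1}^*A_{ij}\big)E_i .
\]
With $a=\max_{i,j}|A_{ij}|_4$, this implies
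\begin{equation}\label{eq:E}
|E_i|\lesssim a^2,\qquad|E_i|_4\lesssim a\qquad(1\le i\le4).
\end{equation}
Since $E_0$ is square, $D=I-E_0E_0^*$ has the same eigenvalues as
$I-E_0^*E_0=\sum_{i\ge1}E_i^*E_i$. They lie in $[0,1]$, so
\begin{equation}\label{eq:D}
|D|^2\le\tr D\lesssim a^4 .
\end{equation}
Finally, let $v=\int\chi_ng$. The columns of $\Pi\Phi$ are orthogonal to $V$,
hence
\begin{equation}\label{eq:v}
E_0^*v=\int_0^1R^*g .
\end{equation}

\emph{Step 3: proof of \eqref{eq:key1}.} Theorem~\ref{th:av}(c) gives
$a^4\lesssim\max|A_{ij}|_3^3\lesssim\A\sigma(n,0)$. Next apply
Theorem~\ref{th:av}(b) to $Y$ and $r=\ell^j\chi_n^{(j)}$. Here
$\|r\|_{(n)}\lesssim1$ and only the indices $|k-n|\le1$ occur, so
$|A_{0j}|^2\lesssim\A\sigma(n,0)$. By \eqref{eq:R}, \eqref{eq:E} and \eqref{eq:D},
\[
\|R\|_{(n)}^2+|D|^2\lesssim\A\sigma(n,0).
\]
Now $v=E_0\int R^*g+Dv$ by \eqref{eq:v}, and therefore
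$|v|_1\le|\int R^*g|_1+|D|\,|v|$. We bound the first term by
Theorem~\ref{th:av}(b). The same result with $r=\chi_n$ gives
$|v|^2\lesssim\A F_g(n,0)$. This proves \eqref{eq:key1}.

\emph{Step 4: proof of \eqref{eq:key2}.} Let $|n|\le2$, $g=Y$ and
$\bar\rho=\int|\rho|\kappa_1$. The functions $\varphi_i^{(j)}$ now belong to a
fixed finite subset of $C_c^\infty(\R)$, so their Fourier transforms are
$O(\kappa_1)$. Since $|\hat Y|_4^2=|\rho|$, we get
\[
a\lesssim\int\kappa_1|\hat Y|_4\lesssim\bar\rho^{1/2}.
\]
Define two operators with values in $L^2(\R;\C^p)$ by
\[
Ue=\kappa_1^{-1/2}\hat Re\quad(e\in\C^p),\qquad
Wy=\kappa_1^{1/2}\hat Yy\quad(y\in\C^m).
\]
Then $2\pi\int R^*Y=U^*W$ and
$|W|_4^2=|\int\kappa_1\hat Y^*\hat Y|\le\bar\rho$. By \eqref{eq:R}, in the order
of Hermitian matrices,
\[
0\le U^*U\lesssim\sum_jE_0^*A_{0j}^*A_{0j}E_0+\sum_{i\ge1}E_i^*E_i .
\]
With \eqref{eq:E} this gives $|U|_4^2=|U^*U|\lesssim a^2$. Using
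$|v|_\infty\le1$, \eqref{eq:D} and \eqref{eq:v}, we conclude that
\[
\ell\,\sigma(n,0)=|v|^2=|E_0^*v|^2+\tr(v^*Dv)
\lesssim a^2\bar\rho+a^4\lesssim\bar\rho^2\lesssim\int|\rho|^2\kappa_1 .
\qedhere
\]
\end{proof}

\subsubsection{Transport of the density towards the middle of the interval}

\begin{theorem}\label{th:tr}
For every $\zeta\in\R\cup\{+\infty\}$,
\[
\mu_\zeta(\sigma)\lesssim\mu_\zeta(F_{K_0})+\mu_\zeta(F_{K_1})+\int|\rho|^2w_1 .
\]
\end{theorem}

\begin{proof}
Let $\sigma^\circ$ be equal to $\sigma$ for $|n|\le2$ and to $0$ otherwise. By
\eqref{eq:key2} and \eqref{eq:w}, $\mu_\zeta(\sigma^\circ)\lesssim\int|\rho|^2w_1$.
In view of Theorem~\ref{th:av}(a), it is enough to prove that
\begin{equation}\label{eq:slide}
\sigma(n,\xi)\lesssim\A\big(F_{K_0}+F_{K_1}+\sigma^\circ\big)(n,\xi)
\qquad(|n|\ge3).
\end{equation}
Take $\xi=0$ and $n\le-3$, so that $I_n\subset\,]0,\frac15[$. For
$0\le h\le\frac12$ let $r_h=\chi_n(\cdot-h)$. Formula \eqref{eq:green} with
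$\phi=\psi=r_he$ reads
\[
\frac d{dh}\|P(r_he)\|_{L^2}^2=|P(r_he)(1)|^2-|P(r_he)(0)|^2,
\]
and $P(r_he)(0)=\wh{r_hK_0}(0)^*e$. We sum over an orthonormal basis of vectors
$e$, integrate from $0$ to $h$, and average over $h\in[\frac14,\frac12]$. This
leads to
\begin{equation}\label{eq:slide2}
\ell_n\sigma(n,0)\le4\int_{1/4}^{1/2}|\wh{r_hY}(0)|^2dh
+\int_0^{1/2}|\wh{r_hK_0}(0)|^2dh .
\end{equation}
For a scalar function $g$ and an interval $H\subset[0,\frac12]$, duality gives
\[
\int_H|\wh{r_hg}(0)|^2dh=\sup\big\{|\wh{rg}(0)|^2:\ r=\chi_n*\theta,\
\theta\in L^2(H),\ \|\theta\|_{L^2}=1\big\}.
\]
Such a function $r$ belongs to $H_0^2$, and
$\|r^{(j)}\|_{L^2}\le\|\chi_n^{(j)}\|_{L^1}\lesssim\ell_n^{1-j}$. Hence
$\|r\|_{(n)}^2\lesssim\ell_n$. If $H=[\frac14,\frac12]$, then $r$ is supported in
$[\frac14,\frac34]$, and $\chi_kr=0$ for $|k|\ge3$. Applying
Theorem~\ref{th:av}(b) to each entry of $Y$ and of $K_0$, we bound the right-hand
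side of \eqref{eq:slide2} by $C\ell_n\A(\sigma^\circ+F_{K_0})(n,0)$. For $n\ge3$
one translates to the left, and $K_1$ replaces $K_0$.
\end{proof}

\subsection{The idea of McGehee, Pigno and Smith applied to the kernel}\label{sub:mps}

We now prove Theorem~\ref{th:leb}. Suppose first that $p\Leb^2>m^{1/4}$. Then
$\sqrt p\,\Leb>m^{1/8}$, and either $p>m^{1/8}$ or $\Leb^2>m^{1/8}$. Since
$\Leb\ge1$, both bounds follow. We may therefore assume that
\begin{equation}\label{eq:assume}
p\Leb^2\le m^{1/4}.
\end{equation}

\subsubsection{A family of functions controlled by the Lebesgue constant}

We introduce $p\times p$ matrix functions $g_x$ on $\R$, with weights $\ell_x$.
The index $x$ runs over $\Z\times\{0,1\}$ and one more symbol $\star$:
\[
g_{(n,s)}=\chi_nK_s,\quad\ell_{(n,s)}=\ell_n;\qquad\quad
g_\star(t)=\int K(s+t,s)\,ds,\quad\ell_\star=1 .
\]
Observe that $\hat g_\star=\rho$. By \eqref{eq:leb} and $\sum|\chi_n|\le\sqrt2$,
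we have $\sum_x\|g_xe\|_{L^1}\le4\Leb|e|$ for all $e\in\C^p$.

Let $\varepsilon$ be a vector of independent random signs. For any matrix $A$ one
has $\mathbb E|A\varepsilon|^2=|A|^2$ and $\mathbb E|A\varepsilon|^4\le3|A|^4$,
whence Khintchine's inequality $|A|\le\sqrt3\,\mathbb E|A\varepsilon|$. Taking
$e=S\varepsilon$ above, we deduce that
\begin{equation}\label{eq:S}
\sum_x\int|g_x(t)S|\,dt\le7\Leb\,|S|\qquad\text{for every matrix $S$ with $p$ rows.}
\end{equation}
Define the energies
\[
\E(\zeta)=\sum_x\ell_x\int_{-\infty}^\zeta|\hat g_x|^2,\qquad
\tilde\E(\zeta)=\sum_x\ell_x\int|\hat g_x|^2w_{\ell_x}.
\]
The function $\E$ is continuous and nondecreasing. It goes from $0$ to a limit
$\E_\infty$, which is finite because $K$ is bounded. Theorem~\ref{th:tr} and
\eqref{eq:mass} give
\begin{equation}\label{eq:en}
\mu_\zeta(\sigma)\lesssim\tilde\E(\zeta),\qquad m\lesssim\E_\infty .
\end{equation}

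\subsubsection{The large singular values carry half of the energy}

Let $0<\delta\le1$. Using the singular value decomposition, write
$\hat g_x(\xi)=\hat g_x^+(\xi)+\hat g_x^-(\xi)$, where $\hat g_x^+$ keeps the
singular values which are at least $\delta$. Then
$(\hat g_x^+)^*\hat g_x^-=0$. By \eqref{eq:key1}, and by Theorem~\ref{th:av}(c)
with $r=1$ and $n=0$,
\[
|\hat g_{(n,s)}^-|^2\le\delta\,|\hat g_{(n,s)}|_1
\lesssim\delta\,(\A\sigma+\A F_{K_s})(n,\cdot),\qquad
|\hat g_\star^-|^2\le\delta^{1/2}|\hat Y|_3^3\lesssim\delta^{1/2}\A\sigma(0,\cdot).
\]
Theorem~\ref{th:av}(a) and \eqref{eq:en} now yield
\begin{equation}\label{eq:small}
\sum_x\ell_x\int|\hat g_x^-|^2w_{\ell_x}\le C\delta^{1/2}\tilde\E(\zeta)
\le\tfrac14\tilde\E(\zeta),
\end{equation}
where the last inequality fixes $\delta$ as an absolute constant.

Next we compare the two energies. Let $y>0$. On $[\zeta,\zeta+y/\ell_x]$ we use
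$|\hat g_x|\le\int|g_x|$ and \eqref{eq:S} with $S=I$. Beyond this interval
$w_{\ell_x}\le y^{-1/2}$. Thus
\[
\tilde\E(\zeta)-\E(\zeta)\le49\,p\Leb^2y+y^{-1/2}\E_\infty .
\]
Take $y=\E_\infty^{1/2}$. By \eqref{eq:assume} and \eqref{eq:en}, the right-hand
side is at most $C_0\E_\infty^{3/4}$, with $C_0$ absolute. Introduce the positive
semidefinite $p\times p$ matrix
\[
\Sigma(\zeta)=\sum_x\ell_x\int_{-\infty}^\zeta(\hat g_x^+)^*\hat g_x^+ .
\]
If $\E(\zeta)\ge C_0\E_\infty^{3/4}$, then $\tilde\E(\zeta)\le2\E(\zeta)$, and
\eqref{eq:small} gives
\begin{equation}\label{eq:half}
\tfrac12\E(\zeta)\le\tr\Sigma(\zeta)\le\E(\zeta).
\end{equation}

\subsubsection{The test function}

We carry out the construction twice, once for each bound. In case (I) we put
$q=1$, and in case (II) we put $q=p$. Let $\E_j=C_0\E_\infty^{3/4}(49q)^j$, and let
$J$ be the number of integers $j\ge1$ such that $\E_j<\E_\infty$. From
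$\E_{J+1}\ge\E_\infty$ and \eqref{eq:en} we get
\begin{equation}\label{eq:J}
\log m\lesssim(J+1)\log2q .
\end{equation}
For $1\le j\le J$ choose $\zeta_j$ with $\E(\zeta_j)=\E_j$. Write
$\Sigma_j=\Sigma(\zeta_j)$ and set
\[
\text{(I)}\quad Z_j=\delta\,\E_j^{-1}I,\quad S_j=I;\qquad\quad
\text{(II)}\quad Z_j=\delta\,\E_j^{-1/2}\Sigma_j^{-1/2},\quad
S_j=\E_j^{-1/2}\Sigma_j^{1/2}.
\]
Here $\Sigma_j^{-1/2}$ is taken equal to $0$ on the kernel of $\Sigma_j$. In both
cases \eqref{eq:half} gives
\begin{equation}\label{eq:Z}
|S_j|_\infty\le1,\qquad
|\Sigma_j^{1/2}Z_j|_\infty^2\le\frac{\delta^2}{\E_j},\qquad
|\Sigma_j^{1/2}Z_j|^2\le\frac{q\delta^2}{\E_j},\qquad
\tr(Z_j\Sigma_jS_j)\ge\frac\delta2 .
\end{equation}
The function $\hat g_x^+$ is bounded, and it has bounded support because
$\hat g_x$ tends to $0$ at infinity. We can therefore define
\[
\psi_x^j(t)=\ell_x\int_{-\infty}^{\zeta_j}\hat g_x^+(\xi)Z_j\,e^{i\xi t}d\xi .
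\]
These functions have three properties:
\begin{equation}\label{eq:psi}
|\psi_x^j|\le1,\qquad
\sum_x\ell_x^{-1}\int|\psi_x^j|^2\le\frac{2\pi q\delta^2}{\E_j},\qquad
\sum_x\int\tr\big((\psi_x^j)^*g_xS_j\big)\ge\frac\delta2 .
\end{equation}
The two sums are equal to $2\pi|\Sigma_j^{1/2}Z_j|^2$ and $\tr(Z_j\Sigma_jS_j)$,
so the last two properties follow from \eqref{eq:Z}. To check the first, let
$O(\xi)$ be the orthogonal projection onto the range of $\hat g_x^+(\xi)$. Its
rank $|O|^2$ is at most $\delta^{-2}|\hat g_x^+|^2$. Define two operators from
$\C^p$ to $L^2(]{-\infty},\zeta_j[,\ell_xd\xi;\C^p)$ by $Ue=e^{-i\xi t}Oe$ and
$We=\hat g_x^+e$. Then $\psi_x^j(t)=U^*WZ_j$, with $|U|^2\le\delta^{-2}\E_j$ and
$W^*W\le\Sigma_j$. Hence
$|\psi_x^j(t)|\le|U|\,|\Sigma_j^{1/2}Z_j|_\infty\le1$.

We now add these functions with the damping factors of \cite{MPS}. Let
$h_x^k\in L^2(\R)$ be the scalar function with real part $|\psi_x^k|$ whose
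Fourier transform is supported in $]{-\infty},0]$. It satisfies
$\int|h_x^k|^2=2\int|\psi_x^k|^2$. Put $H_x^j=\sum_{j<k\le J}h_x^k$. Since
$b\le2(1-e^{-b})$ for $0\le b\le1$, a telescoping sum gives
\begin{equation}\label{eq:two}
\sum_{j=1}^J|\psi_x^j|\,|e^{-H_x^j}|\le2 .
\end{equation}
The function $H_x^j$ belongs to the Hardy space $H^2$ of the lower half-plane,
where its real part is nonnegative. There $|e^{-H_x^j}-1|\le|H_x^j|$, so
$e^{-H_x^j}-1$ belongs to the same Hardy space. Consequently
$\omega_x^j=\psi_x^j(e^{-H_x^j}-1)$ has its Fourier transform supported in
$]{-\infty},\zeta_j]$, and $|\omega_x^j|\le|H_x^j|$. By Plancherel's formula, the
Cauchy--Schwarz inequality and \eqref{eq:psi},
\begin{align*}
\Big|\sum_x\int\tr\big((\omega_x^j)^*g_xS_j\big)\Big|
&\le\Big(\frac{\E_j}{2\pi}\Big)^{1/2}\sum_{k>j}
\Big(\sum_x\ell_x^{-1}\int|h_x^k|^2\Big)^{1/2}\\
&\le\delta\sqrt{2q}\,\sum_{k>j}(49q)^{(j-k)/2}
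\le\frac{\delta\sqrt{2q}}{7\sqrt q-1}\le\frac\delta4 .
\end{align*}
Combining this with \eqref{eq:psi} and \eqref{eq:two}, we arrive at
\[
\frac{J\delta}4\le\operatorname{Re}\sum_{j=1}^J\sum_x\int
\tr\big((\psi_x^je^{-H_x^j})^*g_xS_j\big)
\le2\sum_x\int\max_j|g_xS_j| .
\]
In case (I), \eqref{eq:S} with $S=I$ gives $J\lesssim\sqrt p\,\Leb$. In case (II)
we use \eqref{eq:S} with the block row $S=(S_1,\dots,S_J)$. It satisfies
$|g_xS_j|\le|g_xS|$ and $|S|^2\le J$, so $J\lesssim\Leb^2$. Since $\Leb\ge1$,
inequality \eqref{eq:J} becomes in the two cases
\[
\log m\lesssim\sqrt p\,\Leb,\qquad\log m\lesssim\Leb^2\log2p .
\]
This completes the proof of Theorem~\ref{th:leb}.\hfill$\Box$

\subsection{Back to the control problem}

We apply Theorem~\ref{th:leb} to the complexification of the space of
Theorem~\ref{th:red}, for which $m=2N+p$. This proves the first result announced
in the introduction.

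\begin{theorem}\label{th:main}
For every controllable system \eqref{eq:sys} and all $T>0$, $\alpha\ge0$,
$\beta>0$,
\[
G\ \ge\ \frac c\vartheta\,
\max\Big(\frac{\log N}{\sqrt p},\ \sqrt{\frac{\log N}{\log2p}}\Big),
\qquad\vartheta=1+\frac{\alpha T^2}{4\beta}.
\]
\end{theorem}

\begin{remark}
By \eqref{eq:gain}, there are initial conditions, with $\mathcal F=0$, for which
$\TV(u_0)/\TV(u_\gamma)$ exceeds half of this bound for all large $\gamma$.
Multiplying the data and $\gamma$ by the same positive number does not change the
ratio. So the same reduction occurs for any prescribed $\gamma>0$ when these
initial conditions are scaled down enough.\hfill$\Box$
\end{remark}

\begin{remark}
The second bound can be written $N\le(2p)^{C\vartheta^2G^2}$. For fixed
$\vartheta$, the gain of a family of systems can stay bounded only if the number
of actuators grows at least like a power of $N$.\hfill$\Box$
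\end{remark}

\section{A simple model which reaches the lower bound}\label{sec:ex}

Consider $N$ undamped oscillators with the frequencies of a vibrating string:
\begin{equation}\label{eq:string}
\ddot x_j+(2\pi j/T)^2x_j=\mathcal F_j+(b_j,u),\qquad1\le j\le N,
\end{equation}
where the $b_j$ are unit vectors of $\R^p$. The frequencies are distinct, so the
system is controllable. We let $b_j$ turn slowly with the logarithm of the
distance from $j$ to the edges of the spectrum.

\begin{theorem}\label{th:ex}
For all $N\ge2$ and $1\le p\le N$ one can choose the $b_j$ so that, for all $T>0$,
$\alpha\ge0$ and $\beta>0$, the gain of \eqref{eq:string} satisfies
\[
G\le C\vartheta\,\frac{\log N}{\sqrt{\min(p,\log_2N)}} .
\]
Consequently, for $p\le\log_2N$, the infimum of the gain over all controllable
systems with $N$ degrees of freedom and $p$ actuators satisfies
\[
\frac c\vartheta\,\frac{\log N}{\sqrt p}\le\inf G\le C\vartheta\,\frac{\log N}{\sqrt p}.
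\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:red} it suffices to bound $\Leb(V)$, and we may take $T=1$. The
space $V$ is spanned by the constants and the functions $b_j\cos2\pi jt$ and
$b_j\sin2\pi jt$. For a unit vector $e\in\R^p$ we thus have
\[
K(t,s)e=e+2\operatorname{Re}z(t-s),\qquad
z(t)=\sum_{j=1}^N(b_j,e)\,b_j\exp(2\pi ijt).
\]
Let $J=\lceil\log_2N\rceil$ and $q=\min(p,J)$. Let $\mathbf e_0,\dots,\mathbf e_{p-1}$
be the canonical basis of $\R^p$. Define a Lipschitz path $\mathbf b$ on $[0,q-1]$
by $\mathbf b(0)=\mathbf e_0$ and
\[
\mathbf b(h+y)=\cos\frac{\pi y}2\,\mathbf e_h+\sin\frac{\pi y}2\,\mathbf e_{h+1}
\qquad(h=0,\dots,q-2,\quad0\le y\le1).
\]
We choose
\[
y_j=\log_2\min(j,N+1-j)\in[0,J],\qquad b_j=\mathbf b\big((q-1)y_j/J\big).
\]
For $k=0,\dots,J$ set $c_j^k=(1-|y_j-k|)_+(b_j,e)\,b_j$ if $1\le j\le N$, and
$c_j^k=0$ for the other $j\in\Z$. Then $z=\sum_kz_k$, where
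$z_k(t)=\sum_jc_j^k\exp(2\pi ijt)$. Let $a_k^2$ be the sum of the
$(e,\mathbf e_h)^2$ over the indices $0\le h<q$ with $|h-(q-1)k/J|\le3$.

At most $2^{k+2}$ coefficients $c_j^k$ are nonzero, and
\begin{equation}\label{eq:ck}
|c_j^k|\le a_k,\qquad|c_{j+1}^k-c_j^k|\lesssim2^{-k}a_k .
\end{equation}
Indeed, let $1\le j<N$ and suppose that $c_j^k$ or $c_{j+1}^k$ is nonzero. Then
$|y_{j+1}-y_j|\le\min(1,C2^{-k})$, and both $y_j$ and $y_{j+1}$ are within $2$ of
$k$. So $b_j$ and $b_{j+1}$ differ by $O(2^{-k})$ and involve only the coordinates
counted in $a_k$. The differences at $j=0$ and $j=N$ vanish unless $k=0$, in which
case they are at most $a_0$.

By Parseval's formula on $[-\frac12,\frac12]$, \eqref{eq:ck} gives
$\|z_k\|_{L^2}\lesssim2^{k/2}a_k$ and $\|tz_k\|_{L^2}\lesssim2^{-k/2}a_k$. As in the
Carlson--Beurling inequality, we apply Cauchy--Schwarz separately on
$|t|\le2^{-k}$ and on $|t|>2^{-k}$, and find $\|z_k\|_{L^1}\lesssim a_k$. Each
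coordinate of $e$ is counted in at most $CJ/q$ of the $a_k$. Therefore
\[
\|z\|_{L^1}\lesssim\sum_{k=0}^Ja_k
\le\sqrt{J+1}\,\Big(\sum_ka_k^2\Big)^{1/2}\lesssim\frac J{\sqrt q}.
\]
Hence $\Leb(V)\lesssim J/\sqrt q$, which is the first assertion. The second follows
from it and from Theorem~\ref{th:main}.
\end{proof}

\begin{remark}\label{rem:data}
The supremum over the data cannot be removed from Theorem~\ref{th:main}. Take
\eqref{eq:string} with $p=1$, $T=1$ and $\alpha=0$, and the data for which
$u_0=1-\cos2\pi t$. If $v$ is any exact control, then $\dot v$ and $\dot u_0$ have
the same Fourier coefficients up to the order $N$. The Fej\'er mean of order $N$ of
$\dot v$ is thus $\frac N{N+1}\dot u_0$. Hence $\TV(v)\ge\frac N{N+1}\TV(u_0)$, and
almost nothing can be gained for these data.\hfill$\Box$
\end{remark}

\section{Conclusions}

For a fixed control time and a fixed quadratic cost, the strategy of \cite{DL} has
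a gain at least of order $\log N/\sqrt p$ on every controllable linear system,
including the unstable ones. For $p\le\log_2N$ the model of Section~\ref{sec:ex}
shows that no strategy can guarantee a larger order. With one actuator the
guaranteed gain is thus of order $\log N$, and with about $\log_2N$ actuators it is
of order $\sqrt{\log N}$.

These are statements about the most favourable data, which is unavoidable by
Remark~\ref{rem:data}. The constants have not been optimized, and they give no
numerical information on models with two degrees of freedom. We have not determined
the best dependence on $\vartheta$. When $p$ is much larger than $\log N$, the order
of the least gain lies between $\sqrt{\log N/\log2p}$ and $\sqrt{\log N}$, and we
leave its exact value open.

\end{document}
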